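# A Sharp Cubic Bound on the Gaps between Quantum Relative Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive extension of the Kullback–Leibler divergence to finite-dimensional quantum states that obeys data processing lies between the Umegaki and the Belavkin–Staszewski relative entropies. We show that, on full-rank states, such an extension cannot approach either bound at one non-commuting pair without approaching it at every pair. The gap at the first pair is at least a constant times the cube of the gap at the second, where the constant depends only on the two pairs. We construct extensions showing that the exponent three is optimal, already for qubits. We also determine which single pairs identify the Umegaki relative entropy among these extensions. Finally, we give two qubit pairs whose values identify it among all normalized relative entropies, with no continuity assumption. For this last purpose one pair is never enough.

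*Introduction.* When a quantity is carried from a classical theory to a quantum one, the requirements placed on it rarely fix it. They leave an interval of admissible values at each input. Gour and Tomamichel [1] described the ends of this interval for general resource measures, and applied their method to relative entropies, meaning additive functions of two states that obey data processing. For a relative entropy $\mathbf D$ that extends the Kullback–Leibler (KL) divergence, the interval is [1–3]

$$D(\rho\|\sigma)\leq \mathbf D(\rho\|\sigma)\leq \widehat D(\rho\|\sigma),\tag{1}$$

where $D$ is the Umegaki and $\widehat D$ the Belavkin–Staszewski relative entropy. They also gave a new proof of Matsumoto's theorem [3] that asymptotic continuity forces $\mathbf D=D$.

Both ends of (1) are themselves relative entropies, so the bounds cannot be improved one pair at a time. Any improvement must relate different pairs. This suggests two questions: (1) "If an extension is close to one end of the interval at one pair, how far from that end can it be at another?", and (2) "How little do we need to know about a relative entropy to conclude that it is Umegaki's?"

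Many extensions between $D$ and $\widehat D$ are known [4,5]. Roy [6] recently showed that on full-rank states the extensions are exactly the pointwise limits of a complex interpolation construction. He also showed that finitely many classical values suffice to fix the classical Rényi order. Several axioms single out $D$ [1,3,7,8], and each of them constrains infinitely many pairs. Strictness of the first inequality in (1) on all non-commuting pairs appears as a hypothesis in recent work of Mosonyi [9]. We are not aware of an earlier result that bounds the gap of an arbitrary extension at one pair from below by its gap at another.

In this paper we answer both questions. On full-rank states, a gap $\varepsilon$ at one non-commuting pair forces a gap $O(\varepsilon^{1/3})$ at any other fixed pair, at either end of (1), and the exponent cannot be improved. The reason is that the lower gap is a measure of time-translation asymmetry, and that a duality exchanges the two gaps. We then replace asymptotic continuity in the uniqueness theorem by one numerical equation involving two qubit pairs.

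*Notations.* All systems are finite dimensional, logarithms are natural, and $S$ is the von Neumann entropy. We write $\Pi_\rho$ for the projector onto the support of $\rho$, and $\rho\ll\sigma$ for $\Pi_\rho\leq\Pi_\sigma$. Inverses are taken on the support. A *pair* $(\rho,\sigma)$ consists of a density matrix $\rho$ and a matrix $\sigma\geq0$ with $\rho\ll\sigma$. It has *full rank* if $\rho>0$. On pairs,

$$D(\rho\|\sigma):=\operatorname{Tr}[\rho(\log\rho-\log\sigma)],\qquad \widehat D(\rho\|\sigma):=\operatorname{Tr}[\rho\log\sigma^\star],\qquad \sigma^\star:=\rho^{1/2}\sigma^{-1}\rho^{1/2}.$$

Both functions equal $+\infty$ when $\rho\not\ll\sigma$. We abbreviate "trace non-increasing and completely positive" to TNI-CP.

*General framework.* We use the axioms of [1].

**Definition 1.** A *relative entropy* is a function $\mathbf D(\rho\|\sigma)\in[0,\infty]$ of two density matrices that does not increase when a channel acts on both, is additive under tensor products, and satisfies $\mathbf D(|0\rangle\langle0|\,\|\,I/2)=\log2$ on a qubit. It is a *KL extension* if it equals $D$ on commuting full-rank states. The *lower and upper gaps* of a KL extension are the functions on pairs

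$$\underline\Delta:=\mathbf D-D,\qquad \overline\Delta:=\widehat D-\mathbf D .$$

We allow an unnormalized second argument through $\mathbf D(\rho\|c\sigma)=\mathbf D(\rho\|\sigma)-\log c$. This rescaling does not change the gaps.

We now read $H=\log\sigma$ as a Hamiltonian and put

$$\Delta(\rho,H):=\underline\Delta(\rho\|e^H)=\mathbf D(\rho\|e^H)+S(\rho)+\operatorname{Tr}[\rho H].\tag{2}$$

Hamiltonians of independent systems add. As in the resource theory of asymmetry [10], a map $\mathcal E$ between systems with Hamiltonians $H$ and $H'$ is *covariant* if $\mathcal E(e^{-itH}Xe^{itH})=e^{-itH'}\mathcal E(X)e^{itH'}$ for all $t$ and $X$. Such a map need not take $e^H$ to $e^{H'}$.

**Theorem 1.** *For every KL extension, $\Delta$ has the following properties.*

1. **Additivity.** *It is additive on product states.*
2. **Monotonicity.** *If $\mathcal E$ is a covariant TNI-CP map and $p=\operatorname{Tr}[\mathcal E(\rho)]>0$, then $p\,\Delta(\mathcal E(\rho)/p,H')\leq\Delta(\rho,H)$.*
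3. **Convexity.** *It is convex in $\rho$.*
4. **Energy bounds.** *We have $0\leq\Delta(\rho,H)\leq\operatorname{Tr}[\rho H]-\lambda_{\min}(H)$. If $H$ and $H'$ commute and $0\leq H'-H\leq\varepsilon I$, then $|\Delta(\rho,H')-\Delta(\rho,H)|\leq\varepsilon$.*

The upper gap reduces to the lower one.

**Theorem 2.** *If $\mathbf D$ is a KL extension, then so is the function given on pairs by*

$$\mathbf D^\star(\rho\|\sigma):=-S(\rho)-\mathbf D(\rho\|\sigma^\star),$$

*and by $+\infty$ when $\rho\not\ll\sigma$. On full-rank pairs,*

$$\overline\Delta_{\mathbf D^\star}(\rho\|\sigma)=\underline\Delta_{\mathbf D}(\rho\|\sigma^\star),\qquad \underline\Delta_{\mathbf D^\star}(\rho\|\sigma)=\overline\Delta_{\mathbf D}(\rho\|\sigma^\star).\tag{3}$$

All proofs are given in the supplemental material (SM).

*A lower bound on the gaps.* Our main result compares two pairs whose dimensions and spectra may be unrelated.

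**Theorem 3.** *Let $(\rho,\sigma)$ be a non-commuting pair and let $(\tau,\omega)$ be a full-rank pair. There is a constant $c>0$, depending only on the two pairs, such that every KL extension satisfies*

$$\underline\Delta(\rho\|\sigma)\geq c\,\underline\Delta(\tau\|\omega)^3.\tag{4}$$

*If $(\rho,\sigma)$ also has full rank, the same statement holds for $\overline\Delta$.*

**Corollary.** *Every KL extension satisfies exactly one of the following: $\mathbf D=D$ on all full-rank pairs; $\mathbf D=\widehat D$ on all full-rank pairs; or $D<\mathbf D<\widehat D$ on every non-commuting full-rank pair.*

*Remark.* A lower semicontinuous KL extension that equals $D$ on full-rank pairs equals $D$ everywhere. This follows from (1) on approximating $\rho$ by $(1-\varepsilon)\rho+\varepsilon\sigma$ within the support of $\sigma$. By (4), every other lower semicontinuous KL extension exceeds $D$ on every non-commuting pair. The strictness hypothesis of [9, Theorem I.2] is therefore automatic for such extensions.

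*Optimality of the exponent.* The extensions $(1-\varepsilon)D+\varepsilon\widehat D$ might suggest that (4) should be linear. The next result shows that the cube is needed.

**Theorem 4.** *Let $(\rho,\sigma)$ and $(\tau,\omega)$ be full-rank pairs, and suppose that for some real $t$*

$$[\rho,\sigma^{it}]=0\qquad\text{and}\qquad[\tau,\omega^{it}]\neq0.\tag{5}$$

*Then there are KL extensions $\mathbf D_r$ whose lower gaps satisfy, as $r\to0^+$,*

$$\underline\Delta(\rho\|\sigma)=O(r^3),\qquad \underline\Delta(\tau\|\omega)=\Theta(r).$$

*Consequently the exponent three in Theorem 3 cannot be lowered for either gap, even when both pairs are qubit pairs.*

*Example.* Condition (5) holds with $t=2\pi/\log2$ for

$$\rho=\tau=\frac14\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \sigma=\frac13\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad\omega=\frac14\begin{bmatrix}3&0\\0&1\end{bmatrix}.$$

When $(\rho,\sigma)$ is a non-commuting full-rank qubit pair, (5) is the only obstruction to a linear bound. If it fails for every $t$, then (4) holds with exponent one (see the SM).

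The cube has a simple interpretation. Copies of $\rho$ form a clock, from which we try to prepare copies of $\tau$ covariantly. Under (5) this clock returns to its initial state at a time when $\tau$ does not, so a second clock has to count the periods. A second clock with energy of order $r$ per copy of $\tau$ suffices, provided that we use of order $r^{-2}$ copies of $\rho$ per copy of $\tau$. Theorem 1 then gives $\underline\Delta(\tau\|\omega)\leq C\big(r+r^{-2}\underline\Delta(\rho\|\sigma)\big)$, and optimizing over $r$ yields (4).

*Applications to the uniqueness of the Umegaki relative entropy.* The dual of $\widehat D$ is

$$\widehat D^\star(\rho\|\sigma)=D\big(\rho\,\big\|\,(\Pi_\rho\sigma^{-1}\Pi_\rho)^{-1}\big),\tag{6}$$

a KL extension studied in [9]. It equals $D$ on full-rank pairs and $\widehat D$ when $\rho$ is pure, so neither rank assumption in Theorem 3 can be dropped. To identify $D$ on all states, one needs a pair on which (6) differs from $D$. Any such pair is enough.

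**Theorem 5.** *Let $(\rho,\sigma)$ be a pair. Then $D$ is the only KL extension with $\mathbf D(\rho\|\sigma)=D(\rho\|\sigma)$ if and only if $[\Pi_\rho,\sigma]\neq0$.*

The same commutator appears in Marvian's work on the distillation of pure coherent states [11].

A second pair removes the assumption that $\mathbf D$ extends the KL divergence. Let $\psi=|\psi\rangle\langle\psi|$, $\sigma_0$, $\mathbf p$ and $\mathbf q$ be the normalized qubit states

$$|\psi\rangle\propto\sqrt{1000}\,|0\rangle+|1\rangle,\quad \sigma_0\propto\operatorname{diag}(100,1),\quad\mathbf p\propto\operatorname{diag}(1000,1),\quad\mathbf q\propto\operatorname{diag}(10,1).$$

**Theorem 6.** *Every relative entropy satisfies*

$$\mathbf D(\psi\|\sigma_0)-\mathbf D(\mathbf p\|\mathbf q)\geq D(\psi\|\sigma_0)-D(\mathbf p\|\mathbf q),\tag{7}$$

*with equality if and only if $\mathbf D=D$ on all states in all dimensions. In particular, two values determine $D$ among relative entropies. No single value does.*

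*Conclusions.* We showed that on full-rank states the optimal bounds (1) are attained at all non-commuting pairs or at none, and we found the optimal exponent in the quantitative form of this statement. We also reduced the hypothesis of the uniqueness theorem to two prescribed values, the least number possible. Our arguments use a direct-sum formula that holds for every KL extension but fails for some extensions of other Rényi divergences [6]. We leave the corresponding questions at those orders open, as well as the best constant in (4).

**References**

[1] G. Gour and M. Tomamichel, *Optimal extensions of resource measures and their applications*, arXiv:2006.12408.

[2] F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991).

[3] K. Matsumoto, *Reverse test and characterization of quantum relative entropy*, arXiv:1010.1030.

[4] M. Mosonyi, G. Bunth and P. Vrana, *Geometric relative entropies and barycentric Rényi divergences*, arXiv:2207.14282.

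[5] Á. Capel and P. Costa Rico, *Geodesic quantum f-divergences*, arXiv:2608.15833.

[6] P. Roy, *Characterization of additive quantum Rényi divergences*, arXiv:2612.50025.

[7] H. Wilming, R. Gallego and J. Eisert, Entropy **19**, 241 (2017).

[8] G. Gour, *A single physical principle determines quantum relative entropy*, arXiv:2607.01712.

[9] M. Mosonyi, *Regularized barycentric Rényi divergences*, arXiv:2609.17517.

[10] G. Gour and R. W. Spekkens, New J. Phys. **10**, 033023 (2008).

[11] I. Marvian, Nat. Commun. **11**, 25 (2020).

[12] K. Matsumoto, arXiv:quant-ph/0511170.

[13] N. Wiener and P. Masani, Acta Math. **98**, 111 (1957).

[14] X. Mu, L. Pomatto, P. Strack and O. Tamuz, Econometrica **89**, 475 (2021).

---

# Supplemental Material

## I. Direct sums and tensor powers

By [1, Theorem 3], every relative entropy lies between $D_{\min}(\rho\|\sigma)=-\log\operatorname{Tr}[\Pi_\rho\sigma]$ and $D_{\max}(\rho\|\sigma)=\log\min\{t:\rho\leq t\sigma\}$. In particular, it is finite on pairs, and it equals $-\log t$ on the classical pair $\big((1,0),(t,1-t)\big)$.

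Tensor a normalized pair with this classical pair, and merge the block on which the first argument vanishes into one symbol. The merging is reversible by a channel. With our rescaling convention, it follows that for every pair and all small $t>0$

$$\mathbf D(\rho\|\sigma)=\mathbf D\big(\rho\oplus0\,\big\|\,t\sigma\oplus(1-t\operatorname{Tr}\sigma)\big)+\log t .$$

Hence a direct summand on which the first argument vanishes can be deleted. Moreover, for a channel $\mathcal E$,

$$\mathcal E(\rho)=\rho',\quad\mathcal E(\sigma)\leq\sigma'\quad\Longrightarrow\quad\mathbf D(\rho'\|\sigma')\leq\mathbf D(\rho\|\sigma).\tag{8}$$

Indeed, extend $\mathcal E$ by sending the extra symbol to the state proportional to $t(\sigma'-\mathcal E(\sigma))\oplus(1-t\operatorname{Tr}\sigma')$.

A KL extension therefore equals $D$ on all commuting pairs. It is infinite when $\rho\not\ll\sigma$, because measuring $\Pi_\sigma$ and adding a little noise produces full-rank classical states with arbitrarily large KL divergence. Thus it agrees with $D$ on all classical states, and (1) applies.

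The first lemma allows a small probability of failure in (8).

**Lemma 1.** *Let $\mathbf D$ be a KL extension and let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs. Suppose that a TNI-CP map satisfies $\mathcal E(\rho)\leq\rho'$, $\mathcal E(\sigma)\leq\sigma'$ and $\operatorname{Tr}[\mathcal E(\rho)]=1-\eta$ with $0<\eta<1$. If $\operatorname{Tr}[\sigma]\,\rho'\leq\Gamma\sigma'$ with $\Gamma\geq1$, then*

$$\mathbf D(\rho'\|\sigma')\leq\mathbf D(\rho\|\sigma)+2\eta\log\Gamma+2 .$$

*Proof.* Put $\mathbf e=(1-\eta,\eta)$ and $\kappa=(\rho'-\mathcal E(\rho))/\eta$. Append the classical pair $\big(\mathbf e,(1,\eta/\Gamma)\big)$, and run an instrument whose success branch is $\mathcal E$.

On success, keep the output if the appended bit is $0$ and replace it by $\kappa$ if the bit is $1$. In both cases reset the bit to $0$. On failure, output $\rho'$ and set the bit to $1$.

This channel takes the first argument to $\rho'\otimes\mathbf e$, and the second to a matrix no larger than $\sigma'\otimes(2,2\Gamma)$. By (8) and additivity,

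$$\mathbf D(\rho'\|\sigma')-\mathbf D(\rho\|\sigma)\leq D\big(\mathbf e\|(1,\eta/\Gamma)\big)-D\big(\mathbf e\|(2,2\Gamma)\big)=2\eta\log\Gamma+\log2-\eta\log\eta .$$

The last two terms sum to less than $2$. ∎

For full-rank pairs the next formula appears in [6]. We prove it for all pairs.

**Lemma 2.** *For a KL extension, pairs $(\rho_i,\sigma_i)$ and a probability vector $(p_i)$,*

$$\mathbf D\Big(\bigoplus_ip_i\rho_i\,\Big\|\,\bigoplus_i\sigma_i\Big)=\sum_{i:\,p_i>0}p_i\big(\mathbf D(\rho_i\|\sigma_i)+\log p_i\big).\tag{9}$$

*Proof.* We may assume that there are at least two blocks and that all $p_i>0$. Denote the pair on the left by $(\rho,\sigma)$, and let $h=-\sum_ip_i\log p_i$. For large $n$ put

$$k_i=\lfloor np_i-n^{2/3}\rfloor,\qquad\rho'=\bigotimes_i\rho_i^{\otimes k_i},\qquad\sigma'=\bigotimes_i\sigma_i^{\otimes k_i}.$$

Call a string of $n$ block labels typical if it contains each $i$ at least $k_i$ times. The typical strings have total probability $1-o(1)$. Each has probability $e^{-nh+o(n)}$, uniformly, so there are at most $e^{nh+o(n)}$ of them.

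Given $n$ copies of $(\rho,\sigma)$, read the string. If it is typical, keep the first $k_i$ systems of each type and discard everything else. The images of the two arguments under this TNI-CP map are at most $\rho'$ and $e^{nh+o(n)}\sigma'$.

Conversely, given $(\rho',\sigma')$, sample a string. If it is typical, put the given systems in place and fill the remaining $O(n^{2/3})$ places with fresh copies of the $\rho_i$. Each $\rho_i$ is bounded by a multiple of $\sigma_i$, so the images are at most $\rho^{\otimes n}$ and $e^{-nh+o(n)}\sigma^{\otimes n}$.

In both directions Lemma 1 applies with $\eta=o(1)$ and $\log\Gamma=O(n)$. It gives $n\mathbf D(\rho\|\sigma)=\sum_ik_i\mathbf D(\rho_i\|\sigma_i)-nh+o(n)$. Dividing by $n$ proves (9). ∎

Call a real function $F$ on pairs *regular* if it is unitarily invariant and additive, satisfies $F(\rho\|c\sigma)=F(\rho\|\sigma)-\log c$, ignores direct summands on which the first argument vanishes, and obeys (9). Using one-dimensional blocks in (9) shows that $F=D$ on commuting pairs. So a regular function that obeys data processing is a KL extension, once it is set to $+\infty$ for $\rho\not\ll\sigma$.

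**Lemma 3.** *Let $F$ be regular, or a difference of two regular functions. Fix one of the following two conditions on a channel $\mathcal E$ from dimension $d$ to dimension $d'$ and matrices $\sigma,\sigma'$:*

*(a) $\mathcal E(\sigma)=\sigma'$;*

*(b) $\sigma,\sigma'>0$ and $\mathcal E$ is covariant for $\log\sigma$ and $\log\sigma'$.*

*Suppose there is a constant $C$ such that $F(\mathcal E(\rho)\|\sigma')\leq F(\rho\|\sigma)+C\log(dd')$ whenever this condition holds. Then the same is true with $C=0$.*

*Proof.* By Schur–Weyl duality, $X^{\otimes n}=\bigoplus_\nu\pi_\nu(X)\otimes I_{m_\nu}$, where $\sum_\nu\dim\pi_\nu$ grows polynomially in $n$. Let $\mathcal C$ be the channel that measures $\nu$ and discards the multiplicity space. Let $\mathcal C'$ measure $\nu$ and append the maximally mixed state on that space. Then

$$\mathcal C(X^{\otimes n})=\bigoplus_\nu m_\nu\pi_\nu(X),\qquad\mathcal C'\circ\mathcal C(X^{\otimes n})=X^{\otimes n}.$$

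Formula (9) and the rescaling rule give $F\big(\mathcal C(\rho^{\otimes n})\|\mathcal C(\sigma^{\otimes n})\big)=nF(\rho\|\sigma)$, and likewise on the output system.

The channel $\mathcal C\circ\mathcal E^{\otimes n}\circ\mathcal C'$ takes $\mathcal C(\rho^{\otimes n})$ to $\mathcal C(\mathcal E(\rho)^{\otimes n})$. It inherits (a) or (b) for the compressed second arguments. For (b), note that the factors $m_\nu$ only shift the Hamiltonian of each block by a constant, and that both $\mathcal C$ and $\mathcal C'$ measure $\nu$. Hence $nF(\mathcal E(\rho)\|\sigma')\leq nF(\rho\|\sigma)+O(\log n)$. Divide by $n$ and let $n\to\infty$. ∎

## II. Proof of Theorem 1

**Additivity** follows from that of $\mathbf D$ and $D$. Note also that $\Delta$ is unchanged when a constant is added to $H$, and that (9) gives

$$\Delta\Big(\bigoplus_ip_i\rho_i,\bigoplus_iH_i\Big)=\sum_ip_i\Delta(\rho_i,H_i).\tag{10}$$

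**Energy bounds.** Non-negativity is (1). Since $e^H\geq e^{\lambda_{\min}(H)}I$, (8) gives $\mathbf D(\rho\|e^H)\leq-S(\rho)-\lambda_{\min}(H)$, which is the upper bound. For the last claim, $e^H\leq e^{H'}\leq e^\varepsilon e^H$. Passing from $H$ to $H'$ therefore lowers each of $\mathbf D$ and $D$ by an amount in $[0,\varepsilon]$.

**Monotonicity.** First let $\mathcal E$ be a covariant channel. Its Choi matrix commutes with $H'\otimes I-I\otimes H^T$. It therefore has $N\leq dd'$ Kraus operators with $H_jK_j=K_jH$, where each $H_j$ is $H'$ plus a constant.

Consider the channel $X\mapsto\bigoplus_jK_jXK_j^\dagger$, and let $\tilde\rho$ be its output on $\rho$. We have

$$K_je^HK_j^\dagger=e^{H_j/2}K_jK_j^\dagger e^{H_j/2}\leq e^{H_j},\qquad\sum_j\operatorname{Tr}[K_j\rho K_j^\dagger H_j]=\operatorname{Tr}[\rho H].$$

By (10), (2) and (8), together with $S(\tilde\rho)\leq\log(Nd')$,

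$$\Delta\Big(\tilde\rho,\bigoplus_jH'\Big)=\Delta\Big(\tilde\rho,\bigoplus_jH_j\Big)\leq\Delta(\rho,H)+\log(Nd').$$

Discarding $j$ takes $\big(\tilde\rho,\bigoplus_je^{H'}\big)$ to $\big(\mathcal E(\rho),Ne^{H'}\big)$ and preserves the mean energy. Therefore

$$\Delta(\mathcal E(\rho),H')\leq\Delta\Big(\tilde\rho,\bigoplus_jH'\Big)+\log(Nd').$$

Combining the two inequalities and applying Lemma 3(b) gives $\Delta(\mathcal E(\rho),H')\leq\Delta(\rho,H)$.

If $\mathcal E$ is only TNI-CP, apply this to the covariant channel $X\mapsto\mathcal E(X)\oplus\big(\operatorname{Tr}X-\operatorname{Tr}\mathcal E(X)\big)$ and use (10).

**Convexity** follows from (10) with all $H_i=H$, because discarding the label $i$ is covariant. ∎

## III. Proof of Theorem 2

To a pair $(\rho,\sigma)$ associate two positive definite operators on the support of $\rho$,

$$A:=\rho^{-1},\qquad B:=\Pi_\rho\sigma^{-1}\Pi_\rho .\tag{11}$$

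Let a channel with $N\leq dd'$ Kraus operators $K_j$ take $(\rho,\sigma)$ to $(\rho',\sigma')$. Each $K_j$ maps the support of $\rho$ into that of $\rho'$, and we regard it as a map between these spaces. From $K_j\rho K_j^\dagger\leq\rho'$ and $K_j\sigma K_j^\dagger\leq\sigma'$ we obtain

$$\sum_jK_j^\dagger K_j=I,\qquad K_j^\dagger A'K_j\leq A,\qquad K_j^\dagger B'K_j\leq B.\tag{12}$$

The function $\mathbf D^\star$ is regular. For (9), use that $\sigma^\star=\bigoplus_ip_i\sigma_i^\star$ when $\rho=\bigoplus_ip_i\rho_i$ and $\sigma=\bigoplus_i\sigma_i$. The other properties are immediate.

To prove data processing, consider the Petz recovery channel

$$\mathcal R(X):=\sum_j\rho^{1/2}K_j^\dagger\rho'^{-1/2}X\rho'^{-1/2}K_j\rho^{1/2}.$$

It satisfies $\mathcal R(\rho')=\rho$. Since $\sigma^\star=\rho^{1/2}B\rho^{1/2}$, (12) gives $\mathcal R(\sigma'^\star)\leq N\sigma^\star$. By (8), $\mathbf D(\rho\|\sigma^\star)\leq\mathbf D(\rho'\|\sigma'^\star)+\log N$, and so

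$$\mathbf D^\star(\rho'\|\sigma')\leq\mathbf D^\star(\rho\|\sigma)+\log(Nd).$$

Lemma 3(a) removes the last term, so $\mathbf D^\star$ is a KL extension.

Direct substitution gives $D^\star=\widehat D$ and formula (6). In particular $\widehat D^\star=D$ on full-rank pairs. Subtracting these identities from the definition of $\mathbf D^\star$ gives (3). ∎

On full-rank pairs $\sigma^{\star\star}=\sigma$, and $\rho$ commutes with $\sigma^\star$ exactly when it commutes with $\sigma$. By (3), it therefore suffices to prove Theorems 3 and 4 for the lower gap.

## IV. Proof of Theorem 3

**Theorem** (detailed version of Theorem 3). *Let $(\rho,\sigma)$ be a non-commuting pair and $(\tau,\omega)$ a full-rank pair. There is a constant $C$, depending only on these pairs, such that for every KL extension and every $r\in(0,1]$,*

$$\underline\Delta(\tau\|\omega)\leq C\big(r+r^{-2}\underline\Delta(\rho\|\sigma)\big).\tag{13}$$

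To deduce (4), put $\delta=\underline\Delta(\rho\|\sigma)$. Let $r\to0$ if $\delta=0$, and take $r=\delta^{1/3}$ if $0<\delta\leq1$. If $\delta>1$, use the energy bound $\underline\Delta(\tau\|\omega)\leq2\|\log\omega\|$.

*Proof.* Restrict to the support of $\sigma$ and put $H=\log\sigma$. Since $[\rho,H]\neq0$, there are eigenvectors $|0\rangle,|1\rangle$ of $H$ whose energies differ by some $\lambda>0$ and for which $a:=\langle1|\rho|0\rangle\in(0,1/2]$. On every system, $\mathcal U_t$ denotes evolution under its Hamiltonian for the time $t/\lambda$.

Fix $r$ and an integer $L\geq2/r$. Round the eigenvalues of $\log\omega$ up to multiples of $\lambda/L$, and give the target system the resulting Hamiltonian $G$. Then $\mathcal U_t$ has period $2\pi L$ on the target. We have $\|G\|\leq\|\log\omega\|+\lambda$, and Theorem 1 gives

$$\underline\Delta(\tau\|\omega)\leq\Delta(\tau,G)+\lambda r.\tag{14}$$

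We build a covariant map that prepares $\tau^{\otimes n}$ up to a small remainder. The constants $\gamma$, $\ell$ and $b$ below do not depend on $r$ or $n$.

**Step 1: the time modulo $2\pi$.** Measure a copy of $\rho$ with the POVM

$$\frac{d\theta}{2\pi}\,\mathcal U_\theta\Big(I+\tfrac12|0\rangle\langle1|+\tfrac12|1\rangle\langle0|\Big),\qquad\theta\in\mathbb R/2\pi\mathbb Z .$$

The outcome has density $(1+a\cos\theta)/2\pi$. For any input, applying $\mathcal U_t$ before the measurement shifts the outcome by $t$.

From $N$ independent outcomes form $\hat\theta=\arg\sum_je^{i\theta_j}\in(-\pi,\pi]$. The mean of $e^{i\theta_j}$ is $a/2$. If $|\hat\theta|\geq\xi$, then the empirical mean is at distance at least $a\xi/2\pi$ from $a/2$. Hoeffding's inequality, applied to the real and imaginary parts, gives a constant $\gamma>0$ with

$$\Pr\big(|\hat\theta|\geq\xi\big)\leq4e^{-\gamma N\xi^2}\qquad\forall\,\xi\geq0.\tag{15}$$

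**Step 2: a preparation that tolerates a timing error.** We simulate the tangent vector $\dot\tau:=\frac{d}{dt}\mathcal U_t(\tau)|_{t=0}$ classically, an idea taken from reverse estimation [12]. For $\ell$ outcomes of Step 1, put

$$\zeta(\theta):=\frac{a\sin\theta}{1+a\cos\theta},\qquad f(t):=\mathbb E\,\operatorname{sgn}\sum_{j=1}^\ell\zeta(\theta_j+t).$$

Moving the shift into the density shows that $f$ is a trigonometric polynomial with $f(0)=0$ and $f'(0)=\mathbb E\big|\sum_j\zeta(\theta_j)\big|$. By the central limit theorem, $f'(0)\to\infty$ as $\ell\to\infty$. Since $\tau>0$ and $\|\dot\tau\|$ is bounded uniformly in $r$, we can fix $\ell$ so that $\tau\pm\dot\tau/f'(0)$ are states.

Given a time $x\in\mathbb R/2\pi L\mathbb Z$ and $\ell$ fresh outcomes, prepare

$$\mathcal U_x\Big(\tau+\frac{\dot\tau}{f'(0)}\operatorname{sgn}\sum_{j=1}^\ell\zeta(\theta_j-x)\Big).\tag{16}$$

The average of this state over the outcomes is $\tau^{(x)}=\mathcal U_x\big(\tau+f(-x)\dot\tau/f'(0)\big)$. At $x=0$ it equals $\tau$ and has zero derivative. Its second derivative is bounded uniformly in $x$ and $r$. As $\tau>0$, there is a constant $b>0$ with

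$$\tau^{(x)}\leq e^{b\min\{x^2,1\}}\,\tau\qquad\forall\,x\in\mathbb R.\tag{17}$$

**Step 3: a low-energy clock that counts the periods.** For $y\in\mathbb R/2\pi L\mathbb Z$ define

$$u(y):=\frac r2\coth\frac{r-iy}2-\frac r{2L}\coth\frac{r-iy}{2L}=\sum_{m\in\mathbb Z\setminus L\mathbb Z}\frac r{r-i(y-2\pi m)},$$

with symmetric summation. This is a holomorphic function of $z=e^{iy/L}$ on the disc $|z|<e^{r/L}$, and

$$\operatorname{Re}u(y)=\sum_{m\in\mathbb Z\setminus L\mathbb Z}\frac{r^2}{r^2+(y-2\pi m)^2}.$$

Since $\sum_{m\neq0}(2\pi m)^{-2}=1/12$, we have $\operatorname{Re}u(0)\leq r^2/12$ and $|u'(0)|\leq r/12$.

The function $\operatorname{Re}u$ has its unique minimum at $y=0$. Indeed, on $[-\pi,\pi]$ it is even and each term is strictly convex. For $\pi\leq|y|\leq\pi L$, one term is already at least $r^2/(1+\pi^2)>r^2/12$.

Let $\mathcal B$ be the set of points within distance $r$ of some $2\pi m$ with $m\notin L\mathbb Z$. On $\mathcal B$ we have $\operatorname{Re}u\geq1/2$.

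Now put $g(y):=e^{-2bn\,u(y)}=\sum_{k\geq0}c_ke^{iky/L}$. As $n\to\infty$ with $r$ fixed, the probability density proportional to $|g|^2$ concentrates at $y=0$. It gives $\mathcal B$ probability at most $e^{-4bn(1/2-1/12)+o(n)}$. Parseval's identity gives

$$\frac{\sum_k(k/L)|c_k|^2}{\sum_k|c_k|^2}\leq2bn\,\frac{\int|u'|\,|g|^2}{\int|g|^2}\leq2bn\Big(\frac r{12}+o(1)\Big).$$

Take a clock with Hamiltonian $(\lambda/L)\sum_{k=0}^Kk|k\rangle\langle k|$, in the pure state proportional to $\sum_{k\leq K}c_k|k\rangle$. Measure it with the POVM $|y\rangle\langle y|\,dy/(2\pi L)$, where $|y\rangle=\sum_{k\leq K}e^{-iky/L}|k\rangle$. Applying $\mathcal U_t$ first shifts $y$ by $t$.

For each $n$, the outcome density converges uniformly to the one above as $K\to\infty$, and the mean energy converges too. We may therefore choose a finite $K=K(n)$ so that

$$\Pr(|y|\leq r/4)\to1,\qquad\Pr(y\in\mathcal B)=o(e^{-bn}),\qquad\Delta(\text{clock})\leq b\lambda rn\tag{18}$$

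for large $n$. The last inequality uses the energy bound of Theorem 1.

**Step 4: the covariant map.** Put $R=\lceil8b/(\gamma r^2)\rceil$. The input consists of the clock and $(R+\ell)n$ copies of $\rho$.

Obtain $\hat\theta$ from $Rn$ copies, and obtain $y$ from the clock. Accept if there is a point $x\in\mathbb R/2\pi L\mathbb Z$ within distance $r/2$ of $y$ with $x\equiv\hat\theta\pmod{2\pi}$. Such a point is unique. On acceptance, carry out (16) $n$ times with this $x$, using the remaining copies.

Applying $\mathcal U_t$ to the input shifts every $\theta_j$, as well as $\hat\theta$, $y$ and $x$, by $t$. It does not affect acceptance or the differences $\theta_j-x$. The procedure is therefore a covariant TNI-CP map. On our input, its output is

$$\Omega=\mathbb E\big[\mathbb 1_{\rm accept}\,(\tau^{(x)})^{\otimes n}\big].$$

Acceptance is guaranteed when $|\hat\theta|\leq r/4$ and $|y|\leq r/4$. So $P_n:=\operatorname{Tr}\Omega\to1$ by (15) and (18).

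If we accept while $|\hat\theta|<r/2$ and $y\notin\mathcal B$, then $x=\hat\theta$ modulo $2\pi L$. Hence (17) gives $\Omega\leq Z\tau^{\otimes n}$, where

$$Z=\mathbb E\,e^{bn\hat\theta^2}+e^{bn}\Big(\Pr\big(|\hat\theta|\geq r/2\big)+\Pr(y\in\mathcal B)\Big).$$

By (15), $\Pr(|\hat\theta|\geq\xi)\leq4e^{-8bn\xi^2/r^2}$. Together with (18), this shows that the second term of $Z$ tends to zero. For the first term,

$$\mathbb E\,e^{bn\hat\theta^2}\leq1+\int_0^\infty4bn\,e^{bnv-8bnv/r^2}\,dv=1+\frac{4r^2}{8-r^2}\leq1+\frac47r^2 .$$

Thus $\Omega\leq(1+r^2)\tau^{\otimes n}$ for large $n$. In other words, $\tau^{\otimes n}$ is a mixture of $\Omega/P_n$, with weight $P_n/(1+r^2)$, and of another state, with weight at most $r^2+o(1)$. Theorem 1 now gives

$$\begin{aligned}n\Delta(\tau,G)&\leq P_n\,\Delta(\Omega/P_n)+\big(r^2+o(1)\big)\,2n\|G\|\\&\leq(R+\ell)n\,\Delta(\rho,H)+b\lambda rn+\big(r^2+o(1)\big)\,2n\|G\| .\end{aligned}$$

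The first line uses additivity, convexity and the energy bounds. The second uses monotonicity, additivity and (18). Divide by $n$, let $n\to\infty$, and apply (14). Since $R+\ell=O(r^{-2})$, this proves (13). ∎

*Remark.* Suppose that $(\rho,\sigma)$ is a non-commuting qubit pair and that (5) fails for every $t$. Give the target the unrounded Hamiltonian $\log\omega$. Then $\mathcal U_{2\pi}(\tau)=\tau$, so $\tau$ is a finite sum $\sum_{k\in\mathbb Z}\tau_k$ with $\mathcal U_t(\tau_k)=e^{ikt}\tau_k$. By (15), the Hermitian trace-one matrix $\tau'=\sum_k\tau_k/\mathbb E\,e^{ik\hat\theta}$ tends to $\tau>0$ as $N\to\infty$. It is therefore a state for some $N$. Preparing $\mathcal U_{\hat\theta}(\tau')$ is a covariant channel that takes $\rho^{\otimes N}$ exactly to $\tau$. Hence $\underline\Delta(\tau\|\omega)\leq N\underline\Delta(\rho\|\sigma)$, which is the linear bound stated in the main text.

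## V. Proof of Theorem 4

Our examples use complex interpolation between three matrices, the type of construction on which the classification in [6] is based. The additional ingredient is one short boundary arc placed at a recurrence time of $\rho$. We prove the required properties directly.

We use the Wiener–Masani theorem [13], transferred conformally from the disc to the strip $0<\operatorname{Re}z<1$. It states that if $W$ is a measurable matrix function on the boundary with $cI\leq W\leq CI$ for constants $c,C>0$, then there is a holomorphic matrix function $\Phi$ such that $\Phi$ and $\Phi^{-1}$ are bounded and $\Phi^\dagger\Phi=W$ almost everywhere on the boundary.

**The construction.** Changing the sign of $t$ if necessary, write the time in (5) as $t_0/2$ with $t_0>0$. For small $r$ put

$$J:=[t_0-r,t_0+r],\qquad s:=r^3 .$$

Harmonic measure at the point $s$ gives mass $s$ to the line $\operatorname{Re}z=1$. On the line $z=it$ it is

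$$d\mu(t)=\frac{\sin\pi s}{2(\cosh\pi t-\cos\pi s)}\,dt .$$

Hence $w:=\mu(J)=\Theta(sr)$ as $r\to0$.

For $A,B>0$, let $W$ equal $B$ on the line $\operatorname{Re}z=1$, equal $A$ on $iJ$, and equal $I$ on the rest of the imaginary axis. Define $M(A,B):=\Phi(s)^\dagger\Phi(s)$. The maximum principle applied to $\Phi'K\Phi^{-1}$, where $\Phi'$ is the factor belonging to $(A',B')$, shows that

$$K^\dagger K\leq I,\quad K^\dagger A'K\leq A,\quad K^\dagger B'K\leq B\quad\Longrightarrow\quad K^\dagger M(A',B')K\leq M(A,B).\tag{19}$$

In particular, $M$ does not depend on the choice of $\Phi$ and is unitarily covariant. It respects direct sums and tensor products because the factorizations do. On scalars, $\log|\Phi|^2$ is bounded and harmonic, so $M(A,B)=A^wB^s$.

With $A$ and $B$ as in (11), define

$$\mathbf D_r(\rho\|\sigma):=\frac1s\operatorname{Tr}[\rho\log M(A,B)]-\Big(1+\frac ws\Big)S(\rho).$$

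The properties of $M$ show that $\mathbf D_r$ is regular. For (9), the matrix $M$ of the direct sum is $\bigoplus_ip_i^{-w}M_i$.

For a channel as in Section III, (12) and (19) give $\sum_jK_j^\dagger M'K_j\leq NM$. The operator Jensen inequality and the operator monotonicity of the logarithm then yield

$$\operatorname{Tr}[\rho'\log M']\leq\operatorname{Tr}\Big[\rho\log\sum_jK_j^\dagger M'K_j\Big]\leq\operatorname{Tr}[\rho\log M]+\log N .$$

For fixed $r$, the entropy terms are also $O(\log(dd'))$. By Lemma 3(a), $\mathbf D_r$ is a KL extension.

**The gap of $\mathbf D_r$.** Fix any full-rank pair $(\rho,\sigma)$. Write $\rho=\sum_ip_i|v_i\rangle\langle v_i|$ in an orthonormal eigenbasis, and put $\rho_t:=\sigma^{-it/2}\rho\,\sigma^{it/2}$. Define

$$\varphi_-(t):=\sum_ip_i\log\frac{p_i}{\langle v_i|\rho_t|v_i\rangle},\qquad\varphi_+(t):=\sum_ip_i\log\big(p_i\langle v_i|\rho_t^{-1}|v_i\rangle\big).$$

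We claim that

$$\frac1s\int_J\varphi_-\,d\mu-O(s)\leq\underline\Delta(\rho\|\sigma)\leq\frac1s\int_J\varphi_+\,d\mu+O(s).\tag{20}$$

For a unit vector $v$, the function $\log\|\Phi(z)\sigma^{(z-s)/2}v\|^2$ is bounded and subharmonic. At $z=s$ it equals $\log\langle v|M|v\rangle$. On the boundary outside $iJ$ it equals $\log\langle v|\sigma^{-s}|v\rangle$, and on $iJ$ it equals $\log\langle v|\rho_t^{-1}|v\rangle+O(s)$. Using Jensen's inequality and $w=O(s)$, we get

$$\langle v|\log M|v\rangle\leq\log\langle v|M|v\rangle\leq-s\langle v|\log\sigma|v\rangle+\int_J\log\langle v|\rho_t^{-1}|v\rangle\,d\mu+O(s^2).$$

Next use the holomorphic row vector $\langle v|\sigma^{(s-z)/2}\Phi(z)^{-1}$. Its squared norm is $\langle v|M^{-1}|v\rangle$ at $z=s$. It is $\langle v|\sigma^s|v\rangle$ on the boundary outside $iJ$, and $\langle v|\rho_t|v\rangle+O(s)$ on $iJ$. The same argument gives

$$\langle v|\log M|v\rangle\geq-\log\langle v|M^{-1}|v\rangle\geq-s\langle v|\log\sigma|v\rangle-\int_J\log\langle v|\rho_t|v\rangle\,d\mu-O(s^2).$$

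Take $v=v_i$, average with the weights $p_i$, and substitute into

$$\underline\Delta(\rho\|\sigma)=\frac1s\operatorname{Tr}[\rho\log M]+\operatorname{Tr}[\rho\log\sigma]+\frac ws\sum_ip_i\log p_i .$$

This proves (20).

**The two pairs.** The functions $\varphi_\pm$ are smooth and satisfy $0\leq\varphi_-\leq\varphi_+$. The first inequality holds because $\varphi_-$ is a KL divergence, and the second follows from the Cauchy–Schwarz inequality.

For the first pair in (5) we have $\rho_{t_0}=\rho$. So $\varphi_+$ attains its minimum value $0$ at $t_0$, and it is $O(r^2)$ on $J$. By (20),

$$\underline\Delta(\rho\|\sigma)=O(r^2w/s)+O(s)=O(r^3).$$

For the second pair we have $\tau_{t_0}\neq\tau$. These matrices have the same Frobenius norm, so their diagonals in an eigenbasis of $\tau$ differ. Thus $\varphi_-(t_0)>0$ for this pair, and (20) gives $\underline\Delta(\tau\|\omega)=\Theta(w/s)=\Theta(r)$.

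An inequality of the form (4) with exponent $\beta<3$ would now imply $r^\beta=O(r^3)$, which is false. For the upper gap, apply (3) to the extensions $\mathbf D_r^\star$ and the pairs $(\rho,\rho^{1/2}\sigma^{-1}\rho^{1/2})$ and $(\tau,\tau^{1/2}\omega^{-1}\tau^{1/2})$. ∎

## VI. Proof of Theorem 5

Suppose that $[\Pi_\rho,\sigma]=0$. By Theorem 2 and (6), $\widehat D^\star$ is a KL extension that agrees with $D$ on $(\rho,\sigma)$. It differs from $D$ on every non-commuting pair with a pure first argument, by strict concavity of the logarithm. So $D$ is not determined.

Now suppose that $[\Pi_\rho,\sigma]\neq0$ and $\underline\Delta(\rho\|\sigma)=0$. Restrict to the support of $\sigma$ and put $H=\log\sigma$. By Theorem 1, $\Delta$ vanishes on every state that a covariant TNI-CP map produces, with positive probability, from finitely many copies of $\rho$.

Let $k$ be the rank of $\rho$. Projection onto the antisymmetric subspace of $k$ copies is covariant, and it succeeds on $\rho^{\otimes k}$ with positive probability. It leaves the pure state $v_1\wedge\dots\wedge v_k$, where the $v_i$ span the support of $\rho$. This state is not stationary, because the evolution $e^{-itH}$ moves that support. It therefore has nonzero components at two energies that differ by some $\lambda>0$. Filtering these components produces the state $|+\rangle$ of a qubit with energies $0$ and $\lambda$.

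The vector $|+\rangle^{\otimes K}$ has a nonzero component $\xi_j$ at each energy $j\lambda$, $0\leq j\leq K$. Let $\sum_j\chi_j$ be any pure state of a system with energies in this set, with $\chi_j$ its component at energy $j\lambda$. A small multiple of the Kraus operator

$$\sum_j\frac{|\chi_j\rangle\langle\xi_j|}{\|\xi_j\|^2}$$

produces it covariantly from $|+\rangle^{\otimes K}$. By convexity and invariance under energy shifts, $\Delta$ vanishes on all states of all systems whose energies lie in $\lambda\mathbb Z$.

Finally, take any state $\tau$ and any Hamiltonian $G$. Round the total Hamiltonian of $n$ copies up to $\lambda\mathbb Z$. Theorem 1 gives $n\Delta(\tau,G)\leq\lambda$ for every $n$, so $\Delta(\tau,G)=0$. Thus $\mathbf D=D$ on all pairs. When the support condition fails, both are infinite by Section I. ∎

## VII. Proof of Theorem 6

We use the following result of Mu, Pomatto, Strack and Tamuz [14, Theorem 2]. Suppose a classical divergence is additive, obeys data processing, and is finite whenever the log-likelihood ratio is bounded. Then, whenever that ratio is bounded, it equals

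$$\int D_\alpha(p\|q)\,dm_0(\alpha)+\int D_\alpha(q\|p)\,dm_1(\alpha),\tag{21}$$

where $D_\alpha$ is the Rényi divergence and $m_0,m_1$ are finite Borel measures on $[1/2,\infty]$. We force the measure to concentrate at $\alpha=1$ by testing it against a function that vanishes only there. Roy uses this device with classical pairs in [6, Proposition 2.3]. Here one of the two test pairs is non-commuting, which allows us to invoke Theorem 5.

**The classical restriction.** The theorem of [14] is stated for general sample spaces. To apply it, extend $\mathbf D$ to distributions with bounded log-likelihood ratio by taking the supremum over all processings with finitely many outcomes. Set it to $+\infty$ on other distributions. This extension obeys data processing.

It is also finite on bounded log-likelihood ratios, and additive. To see this, bin $\log(dp/dq)$ into intervals of length $\varepsilon$, obtaining a finite pair $(p_\varepsilon,q_\varepsilon)$. Resampling from $p$ within each bin takes $p_\varepsilon$ to $p$, and takes $q_\varepsilon$ to a measure no larger than $e^\varepsilon q$. By (8), the supremum is within $\varepsilon$ of $\mathbf D(p_\varepsilon\|q_\varepsilon)$. For a product of two experiments, it is likewise within $2\varepsilon$ of the sum of the two binned values.

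So (21) holds for $\mathbf D$ on full-rank classical states. Take $q=(1/2,1/2)$ and let $p\to(1,0)$. Since $\mathbf D\leq D_{\max}\leq\log2$, Fatou's lemma gives $m_1([1,\infty])=0$. The identity $D_\alpha(q\|p)=\frac\alpha{1-\alpha}D_{1-\alpha}(p\|q)$ then turns (21) into a single integral over $(0,\infty]$. The same limit shows that its measure has mass at most one.

Place the missing mass at $\alpha=0$, where $D_0(p\|q)=-\log\sum_xq_x$ for $p$ of full support. We obtain a probability measure $\mu$ on $[0,\infty]$ with

$$\mathbf D(p\|q)=\int D_\alpha(p\|q)\,d\mu(\alpha)\tag{22}$$

on all full-rank classical pairs, including those with unnormalized $q$.

**The two qubit pairs.** Write $\mathbf p=(p_0,p_1)$ and $\sigma_0=\operatorname{diag}(s_0,s_1)$. Let $X$ take the value $-\log s_i$ with probability $p_i$, and define

$$\Lambda(t):=\log\mathbb E\,e^{t(X-\mathbb EX)},\qquad\kappa(t):=\Lambda(t)/t,$$

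with $\kappa$ extended continuously to $t=0$ and $t=-\infty$. Then $D(\psi\|\sigma_0)=\mathbb EX$. The likelihood ratio of $\mathbf p$ to $\mathbf q$ is proportional to $(s_0,s_1)$, so

$$D_\alpha(\mathbf p\|\mathbf q)=D(\mathbf p\|\mathbf q)-\kappa(1-\alpha).\tag{23}$$

Restrict $(\psi^{\otimes n},\sigma_0^{\otimes n})$ to the symmetric subspace, which does not change $\mathbf D$, and measure the number $j$ of ones. The result is the full-rank classical pair

$$P_j=\binom njp_0^{n-j}p_1^j,\qquad Q_j=s_0^{n-j}s_1^j .$$

For $\alpha\in(0,\infty)\setminus\{1\}$ put $t=1-1/\alpha$. There are only $n+1$ outcomes, so $\sum_jP_j^\alpha Q_j^{1-\alpha}=\sum_j(P_jQ_j^{-t})^\alpha$ is within a polynomial factor of

$$\Big(\sum_jP_jQ_j^{-t}\Big)^\alpha=\big(\mathbb E\,e^{tX}\big)^{n\alpha}.$$

Hence $\frac1nD_\alpha(P\|Q)\to\mathbb EX+\kappa(1-1/\alpha)$. The same limit follows directly from the definitions at $\alpha=0,1,\infty$. All these divergences are non-negative because $\sum_jQ_j\leq1$. Data processing, (22), Fatou's lemma and (23) give

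$$\big[\mathbf D(\psi\|\sigma_0)-\mathbf D(\mathbf p\|\mathbf q)\big]-\big[D(\psi\|\sigma_0)-D(\mathbf p\|\mathbf q)\big]\geq\int\big[\kappa(1-1/\alpha)+\kappa(1-\alpha)\big]\,d\mu(\alpha).\tag{24}$$

**Positivity of the integrand.** Let $V=\Lambda''(0)$ and $F(t)=(2-t)\Lambda(t)-Vt^2$. Then $F(0)=F'(0)=F''(0)=0$. With $a_t=100^t/(1000+100^t)$,

$$F'''(t)=\Lambda''(t)\big[(2-t)(1-2a_t)\log100-3\big].$$

For $t\leq1$ we have $a_t\leq1/11$, and $\frac9{11}\log100>3$, so $F'''>0$. Thus $F(t)$ has the sign of $t$, which means that

$$\kappa(t)>\frac{Vt}{2-t}\qquad\text{for all }t\leq1,\ t\neq0 .$$

In the limit, $\kappa(-\infty)\geq-V$.

At $t=1-1/\alpha$ and $t=1-\alpha$ the right-hand side equals $V\frac{\alpha-1}{\alpha+1}$ and $-V\frac{\alpha-1}{\alpha+1}$, respectively. The integrand in (24) therefore vanishes at $\alpha=1$ and is strictly positive at every other point of $[0,\infty]$. This proves (7).

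If equality holds in (7), then $\mu$ is concentrated at $\alpha=1$, so $\mathbf D$ is a KL extension. Equality then also gives $\mathbf D(\psi\|\sigma_0)=D(\psi\|\sigma_0)$. Since $[\psi,\sigma_0]\neq0$, Theorem 5 yields $\mathbf D=D$.

**One value is not enough.** If $\rho\ll\sigma$, then $D(\rho\|\sigma)$ lies between the finite numbers $D_{\min}(\rho\|\sigma)$ and $D_{\max}(\rho\|\sigma)$. Some convex combination of $D_{\min}$ and $D_{\max}$ therefore agrees with $D$ at $(\rho,\sigma)$. If $\rho\not\ll\sigma$, then $D_{\max}$ agrees with $D$ there. These functions are relative entropies. None of them equals $D$, since on full-rank states each is a multiple of $D_{\max}$. ∎
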